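# Proper Efficiency and Universality of the Weighting Method in Stochastic Expected-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex problems with finitely many criteria, Geoffrion's theorem identifies the solutions with bounded tradeoffs with the maximizers of positive weighted sums. We ask whether some definition of proper efficiency restores this theorem when the criteria are the scenarios of a continuous random variable. Call a decision *supported* if it maximizes the expected value for some positive density. For rational, piecewise linear and generally nonconcave objectives in three decision variables and one random variable, we prove that the sets of supported decisions on an edge of the feasible cube are exactly the effectively analytic sets. For one fixed program, therefore, these decisions do not form a Borel set, and recognizing them is $\Sigma^1_1$-complete. Randomization gives a compact convex problem whose supported solutions no Borel condition characterizes. We also determine exactly which Banach spaces of densities containing the constants admit a Borel characterization, for weights bounded away from zero, and we give a tradeoff characterization for concave Lipschitz programs with finitely many stages and stagewise constraints.

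*Key words:* proper efficiency; tradeoffs; weighted sum method; stochastic programming; analytic sets; undecidability

*MSC subject classification:* Primary: 90C29; secondary: 90C15, 03E15, 03D35

## 1. Introduction

A stochastic program can be read as a multiple criteria problem with one criterion for each scenario. Its expected value is then a weighted sum. For finitely many criteria, the meaning of weighted sums is settled by Geoffrion [7]: a solution of a convex problem is optimal for some strictly positive weights if and only if it is properly efficient, that is, if its tradeoffs are bounded. For linear problems, Isermann [9] shows that efficiency alone suffices. These theorems replace a search over all weights by a comparison of gains and losses.

### 1.1. Motivation and Scope

Winkler [21] extends Geoffrion's definition to continuous functions and observes that positive weights no longer guarantee it. Engau [4, 5] proposes modified definitions for countably and uncountably many criteria. He proves that densities bounded away from zero yield solutions that are properly efficient *almost everywhere*. He also gives a convex example with a properly efficient solution that is optimal for no positive density [5, Example 4].

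These counterexamples concern particular definitions. They leave open whether a better definition would restore Geoffrion's equivalence for continuous random variables.

The closest positive results take one of two forms. One may admit all continuous linear functionals as weights, including singular measures, as in the theory of super efficiency of Borwein and Zhuang [1]. If densities are required, separation theorems from mathematical finance apply. The criterion of Kreps [14] involves a weak-star closure, and that of Rokhlin and Schachermayer [19] asks for the existence of an Orlicz function, or of a sequence of tail bounds, with which to measure losses. Both retain an infinite-dimensional search. We show that such a search cannot be eliminated, even for problems given by finitely many rational numbers.

### 1.2. Main Contributions and Outline

Our main result is Theorem 2. Given any effectively analytic set $A\subseteq[0,1]$, we construct a rational piecewise linear objective, with three decision variables and one random variable, such that
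$$z\in A\iff (z,0,0)\text{ maximizes the expected value for some positive density.}$$
No other sets arise in this way. In these programs, the largest gain equals the largest loss in every comparison of two decisions. The objective is generally nonconcave, but the conclusion passes to the closed convex hull of its outcomes. Hence no definition that selects a Borel set of solutions can restore Geoffrion's theorem for compact convex sets of continuous functions (Corollary 1).

Three further results locate the boundary of this phenomenon. For stationary linear programs with a random horizon, optimality for some positive weights is $\Sigma^1_1$-complete (Theorem 1). For densities bounded away from zero in a Banach space containing the constants, either one explicit tradeoff inequality characterizes optimality for all convex problems, or no Borel condition does (Theorem 3). For concave Lipschitz programs with finitely many stages and stagewise constraints, Engau's condition becomes exact once the largest loss is replaced by the expected loss (Theorem 4).

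Several ingredients have precedents. The link between $\Sigma^1_1$ and recurrent computations is classical; see Harel [8] and Finkel [6]. Payoffs that force self-similar distributions go back to games of Gross, described in [11]. Kaufman [12] finds non-Borel sets of norm-attaining functionals, and the negative part of Theorem 3 adapts Hurewicz's argument on compact sets that meet the irrationals [13, Section 27]. The positive part of Theorem 3 is a separation argument close to [19], and Theorem 4 rests on [2, 14, 22]. The new step is to express arbitrary recurrent computations through linear inequalities and integrability alone, and to realize these as the optimality conditions of one finite program.

Section 2 gives definitions. Sections 3 and 4 treat countably and uncountably many criteria. Section 5 contains the characterizations, and Section 6 concludes.

## 2. Proper Efficiency and Supported Solutions

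Let $Y$ be a set of bounded outcome functions on a scenario set $T$, typically $Y=\{f(x,\cdot):x\in X\}$. Unless stated otherwise, $T$ is a compact interval and $Y\subseteq\mathcal C(T)$. Consider
$$\max\int_T w(t)y(t)\,dt\quad\text{subject to } y\in Y. \tag{P$_w$}$$
For countable $T$ the integral is a sum. We do not normalize $w$.

**Definition 1.** An outcome $\bar y\in Y$, or a decision producing it, is *supported* if it is optimal in $(\mathrm P_w)$ for some integrable $w>0$.

**Definition 2 (Geoffrion [7], Winkler [21]).** An outcome $\bar y\in Y$ is *properly efficient* if there is $M>0$ such that
$$\sup_T\,(y-\bar y)\le M\sup_T\,(\bar y-y)\quad\text{for all }y\in Y. \tag{1}$$

Up to the value of $M$, this is the usual pairwise formulation. Engau's weaker notion [5] requires efficiency and, for each $\epsilon>0$, an $M$ such that the set $\{t:y(t)-\bar y(t)>M\sup_T(\bar y-y)\}$ has measure at most $\epsilon$ for every $y\in Y$.

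**Example 1.** Let $X=T=[0,1]$ and $f(x,t)=t-|x-t|$. Relative to the decision $0$, the decision $x$ has largest gain $x$ and largest loss $x$. Thus $0$ is properly efficient. It is not supported, because the optimal decisions are the medians of the distribution, which are positive. The same holds for $T=\{1,1/2,1/3,\dots\}$. In particular, the converse for countably many criteria stated in [5, Proposition 2] needs an additional hypothesis. ◇

For compact $Y$, both notions of proper efficiency select Borel subsets of $Y$. Indeed, the efficient set is a $G_\delta$, and for fixed constants each tradeoff requirement has the form
$$\Psi(y-\bar y)\le0\quad\text{for all }y\in Y \tag{2}$$
with $\Psi$ lower semicontinuous. Such a requirement defines a closed set of outcomes $\bar y$. Every definition built from requirements (2) by negations and countable conjunctions and disjunctions is therefore Borel.

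We compare these sets with a larger class. A set $\hat A$ of sequences over a finite alphabet is *effectively analytic*, or $\Sigma^1_1$, if there is a decidable predicate $\mathcal R$ such that
$$\beta\in\hat A\iff\exists\alpha\in\mathbb N^{\mathbb N}\ \ \forall k\ge1:\ \mathcal R(\beta_1,\dots,\beta_k;\alpha_1,\dots,\alpha_k). \tag{3}$$
A subset of $[0,1]$ is $\Sigma^1_1$ if its set of binary expansions is. A condition is *arithmetical* if it is obtained from computably open conditions by negation and finitely many quantifiers over integers. We use the following standard facts [16, Chapters 3–4], [18, Chapter 16].

- The class $\Sigma^1_1$ contains the arithmetical sets. It is closed under finite unions and intersections, computable images and preimages, and projections along effectively presented Polish spaces such as $L^1$ and $\ell^1$.
- Some $\Sigma^1_1$ subset of $[1/2,1]$ is not Borel.
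- There is a $\Sigma^1_1$-*complete* set $Z\subseteq\mathbb N$, that is, a $\Sigma^1_1$ set to which every $\Sigma^1_1$ set of integers computably reduces. It is not arithmetical, and in particular not decidable.

## 3. Supported Solutions for Countably Many Criteria

We represent $\Sigma^1_1$ sets first by machines and then by linear inequalities on a tree.

### 3.1. Representation Using Counter Machines

A *machine* has an initial vector $c_0\in\mathbb Z^n$ and a finite set $I=\{1,\dots,m\}$ of instructions. Each $e\in I$ has an increment $d_e\in\mathbb Z^n$, a factor $\lambda_e\in\{1/2,2\}$, and a *guard*, which requires certain coordinates to equal $0$ or $1$. The instructions in a subset $O\subseteq I$ are *outputs* and carry labels $\beta_e\in\{0,1\}^2$.

Let $I^*$ be the set of finite words, including the empty word $\emptyset$. For $s\in I^*$, let $c(s)$ be $c_0$ plus the increments of its letters, and let $\lambda(s)$ be the product of their factors. A *run* is an infinite word such that $c(s)$ satisfies the guard of $e$ for every prefix $se$. It is *productive* if it contains infinitely many outputs.

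**Lemma 1.** *For every $\Sigma^1_1$ set $\hat A\subseteq(\{0,1\}^2)^{\mathbb N}$ there is a machine with the following properties.*

*(i) The label sequences of its productive runs are exactly the elements of $\hat A$.*

*(ii) If a prefix $s$ of a run ends with the $k$th output, then $\lambda(s)=2^{-k}$.*

*(iii) The sum of $\lambda(s)$ over the prefixes of any productive run is finite.*

*Proof.* Represent each of finitely many control states by a coordinate. An instruction leading from state $i$ to state $j$ requires coordinate $i$ to equal $1$ and moves this unit to coordinate $j$.

Every computable function is computed by a register program [15]. Its commands either increment a register or test a register $a$. A test jumps to one state if $a=0$, and otherwise decrements $a$ and jumps to another. Only the second branch needs a guard that we do not have. We replace it by the following routine, with an auxiliary register $a'$ that is zero on entry:

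1. Decrement $a$.
2. Any number of times, decrement $a$ and increment $a'$. Then pass the guard $a=0$.
3. Any number of times, increment $a$ and decrement $a'$. Then pass the guard $a'=0$.

If $a=0$ on entry, the routine cannot be completed. If $a\ge1$, it can be completed, and every completion just decrements $a$. A productive run completes every routine that it starts, so it simulates register programs correctly.

The machine works in rounds. In round $k$ it chooses $\beta_k$ by branching and $\alpha_k$ by a loop. It appends both to a stored code and evaluates the predicate in (3). If the predicate fails, it enters a state with no instructions. Otherwise it enters an exit state that remembers $\beta_k$. All instructions described so far have factor $1/2$ and also increment a clock coordinate $\kappa$, initially zero.

Each exit state has two instructions. One is a loop that has factor $2$ and decrements $\kappa$. The other is an output with label $\beta_k$, guard $\kappa=0$ and factor $1/2$. It leaves $\kappa$ unchanged and starts the next round.

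Property (i) follows from (3). After any prefix $s$ containing $k$ outputs we have $\lambda(s)=2^{-\kappa-k}$, which gives (ii). In a completed round the clock rises from zero and returns to zero in unit steps. Round $k$ therefore contributes at most $4\cdot2^{1-k}$ to the sum in (iii). □

### 3.2. Representation Using Linear Inequalities

**Definition 3.** A *tree system* is given by rational matrices $L_0,L_1,\dots,L_m$ and $G$. A *solution* is an absolutely summable family $(v_s)_{s\in I^*}$ in $\mathbb R^N$ whose total $\bar v=\sum_s v_s$ satisfies $G\bar v\le0$ and for which
$$L_0v_s+\sum_{e\in I}L_ev_{se}\le0\quad\text{for all }s\in I^*. \tag{4}$$

Equations are expressed as pairs of inequalities. The conditions (4) are the same at every node, so they cannot refer directly to the counters. We enforce all guards together through a backward recursion.

**Proposition 1.** *For every $\Sigma^1_1$ set $A\subseteq[0,1]$ there is a tree system with the following properties.*

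*(i) For each $z\in A$, some solution has $(\bar v_1,\bar v_2,\bar v_3)=(1,z,z^2)$.*

*(ii) For each solution with $\bar v_1=1$, there is a random variable $\zeta$ with values in $A$ such that $\bar v_2=\mathbb E\zeta$ and $\bar v_3=\mathbb E\zeta^2$.*

*Proof.* Apply Lemma 1 to the $\Sigma^1_1$ set
$$\hat A=\Big\{\beta:\ \sum_{k\ge1}2^{-k}\beta_k=(z,z^2)\text{ for some }z\in A\Big\}.$$
Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^n$, identified with their coefficient vectors. Let $q_e\in\mathcal Q$ be the sum of the squared residuals of the guard of $e$. Thus $q_e\ge0$, with equality exactly where the guard holds. Define the linear map $S_e$ on $\mathcal Q$ by $S_eq=q(\cdot+d_e)$, and choose a rational $\gamma>0$ with $\gamma\|S_e\|\le1/2$ for all $e$.

The vector $v_s$ consists of five numbers $v_{s,1},\dots,v_{s,5}$, a number $\phi_s$, and a polynomial $Q_s\in\mathcal Q$. At every node we require
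$$\phi_s\ge0,\qquad \phi_s=\sum_e\frac{\phi_{se}}{\lambda_e},\qquad Q_s=\sum_e\big(\phi_{se}q_e+\gamma S_eQ_{se}\big), \tag{5}$$
together with
$$v_{s,1}=\phi_s-\sum_e\phi_{se},\qquad (v_{s,2},v_{s,3},v_{s,4})=\sum_{e\in O}\phi_{se}(\beta_e,1),\qquad v_{s,5}=Q_s(c_0)-\sum_eQ_{se}(c_0).$$
The conditions on the total are $\bar v_4=\bar v_1$ and $\bar v_5=0$. By absolute summability, $\bar v_1=\phi_\emptyset$ and $\bar v_5=Q_\emptyset(c_0)$.

For summable $\phi$, the last equation in (5) is the fixed point equation of a contraction on $\ell^1(I^*;\mathcal Q)$. It has a unique summable solution, and iteration gives
$$Q_\emptyset(c_0)=\sum_{s\in I^*}\sum_{e\in I}\gamma^{|s|}\phi_{se}\,q_e(c(s)). \tag{6}$$
All terms are nonnegative. Hence $\bar v_5=0$ says exactly that $\phi_{se}=0$ whenever $c(s)$ violates the guard of $e$.

For (i), take a productive run whose labels represent $(z,z^2)$. Set $\phi_s=\lambda(s)$ on its prefixes and $\phi_s=0$ elsewhere. This family is summable by Lemma 1(iii), and it determines summable values of the other unknowns. Lemma 1(ii) and (6) give $(\bar v_1,\dots,\bar v_5)=(1,z,z^2,1,0)$.

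For (ii), the numbers $\pi_s=\phi_s/\lambda(s)$ are nonnegative and satisfy $\pi_\emptyset=1$ and $\pi_s=\sum_e\pi_{se}$. They are therefore the prefix probabilities of a random infinite word. By (6), this word is almost surely a run. Let $\nu\le\infty$ be its number of outputs and $\beta_1,\beta_2,\dots$ their labels. Lemma 1(ii) gives
$$(\bar v_2,\bar v_3,\bar v_4)=\sum_s\sum_{e\in O}\pi_{se}\lambda(se)(\beta_e,1)=\mathbb E\sum_{k=1}^{\nu}2^{-k}(\beta_k,1).$$
Since $\bar v_4=1$, we have $\nu=\infty$ almost surely. By Lemma 1(i), $\sum_k2^{-k}\beta_k=(\zeta,\zeta^2)$ with $\zeta\in A$ almost surely. □

### 3.3. Linear Programs with a Random Horizon

Suppose that letters of a finite alphabet $I$ are revealed one at a time until the process stops with a label $\ell$ from a finite set. A scenario is a pair $(s,\ell)$. A policy consists of an initial decision $x^0$ and a decision $x_s$ after each history $s$, all in unit cubes of fixed dimensions. In a *stationary linear program*, the outcome in scenario $(s,\ell)$ with $s=s'e$ is
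$$a_\ell\cdot x^0+b_\ell\cdot x_s+b_{\ell,e}\cdot x_{s'},$$
where the finitely many coefficient vectors are rational. The last term is omitted for $s=\emptyset$.

**Theorem 1.** *Deciding whether the zero policy of a stationary linear program is supported is $\Sigma^1_1$-complete. Hardness holds even for programs in which this policy satisfies (1) with $M=1$.*

*Proof.* The zero policy is optimal for $w\in\ell^1$ exactly when every decision variable has a nonpositive coefficient in the weighted sum. This condition is arithmetical in $w$, so the problem is in $\Sigma^1_1$.

For hardness, apply Proposition 1 to $A=\{2^{-j}:j\in Z\}$. Given $j$, put $z=2^{-j}$ and add the inequality $\bar v_3-2z\bar v_2+z^2\bar v_1\le0$. For $\bar v_1=1$ it reads $\mathbb E(\zeta-z)^2\le0$. Thus the system has a solution with $\bar v_1>0$ exactly when $j\in Z$.

Add one last unknown, numbered $N$, subject only to $v_{s,N}=\sum_ev_{se,N}$. It vanishes in every solution, since $|v_{s,N}|\le\sum_{|r|=k}|v_{sr,N}|\to0$ as $k\to\infty$.

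Use the labels $0,\pm1,\dots,\pm N$ and the initial decision $x^0=(u,\xi)$ with scalar $\xi$. The outcome at $(s,0)$ is $\xi$. The outcome at $(s,\pm i)$ is $\pm$ the $i$th component of
$$L_0^\top x_s+L_e^\top x_{s'}+G^\top u-\xi(\mathbf e_1+\mathbf e_N),$$
where $\mathbf e_i$ denotes a unit vector. For weights $w$, set $v_{s,i}=w(s,i)-w(s,-i)$. The weighted sum equals
$$\sum_sx_s\cdot\Big(L_0v_s+\sum_eL_ev_{se}\Big)+u\cdot G\bar v+\xi\Big(\sum_sw(s,0)-\bar v_1-\bar v_N\Big).$$
The zero policy is therefore optimal exactly when $v$ is a solution and $\bar v_1\ge\sum_sw(s,0)$. Every summable $v$ is a difference of strictly positive summable families. Hence the zero policy is supported exactly when $j\in Z$.

Finally, let $y$ be the outcome of any policy. We have $y(se,N)=\alpha_{se}-\alpha_s-\xi$, where $\alpha_s\in[-1,1]$ is a difference of two components of $x_s$. Averaging along an infinite branch gives $\inf y\le-\xi$. All values of $y$ at nonzero labels occur in opposite pairs, so $\sup y\le\sup(-y)$. □

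## 4. Supported Solutions for Uncountably Many Criteria

A function is *rational piecewise linear* if it is built from rational affine functions by finitely many rational linear combinations, maxima and minima. Such functions are continuous.

**Theorem 2.** *Let $X=[0,1]^3$ and $T=[-1,2]$. For $A\subseteq[0,1]$, the following are equivalent.*

*(i) The set $A$ is effectively analytic.*

*(ii) There is a rational piecewise linear $f\colon X\times T\to\mathbb R$ such that*
$$A=\{z\in[0,1]:(z,0,0)\text{ is supported}\}.$$

*In (ii) one can arrange that every outcome $f(x,\cdot)$ is odd on $[-1,1]$ and constant on $[1,2]$, and that for each $z\in A$ the decision $(z,0,0)$ is supported by a weight $w\ge1$.*

*Proof.* Assume (ii). Optimality of $x$ for $w\in L^1(T)$ can be tested against rational decisions. Also, $w>0$ almost everywhere exactly when $\int_T\min\{1,jw^+\}\,dt\to3$ as $j\to\infty$. Both conditions are arithmetical in $(x,w)$. By projection, the set of supported decisions is $\Sigma^1_1$, and so is $A$.

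Now assume (i), and take the tree system of Proposition 1.

*Step 1: From the tree to an interval.* Let $\psi_e(u)=(u+e)/(m+1)$ for $e=0,\dots,m$. Define $U_\emptyset=\psi_0((0,1))$ and $U_{se}=\psi_e(U_s)$ for $e\in I$. In base $m+1$, the expansion of a point of $U_s$ begins with the reversal of $s$, followed by the digit $0$. The intervals $U_s$ thus partition $(0,1)$ up to a null set.

For $V\in L^1((0,1);\mathbb R^N)$, write $\bar V=\int_0^1V$ and consider
$$L_0V(u)+\frac1{m+1}\sum_{e\in I}L_eV(\psi_e(u))\le0\ \text{ a.e.},\qquad G\bar V\le0. \tag{7}$$
If $V$ solves (7), then $v_s=\int_{U_s}V$ solves the tree system. Conversely, a solution of the tree system gives a solution of (7) by setting $V=v_s/|U_s|$ on $U_s$. Both passages preserve totals.

Add a scalar function $V_0\in L^1(0,1)$ subject to
$$V_0(u)=V_0(u/2)=V_0((u+1)/2)\ \text{ a.e.},\qquad \bar V_0=\bar V_1. \tag{8}$$
The pointwise equations give $V_0$ the same average on all dyadic intervals. So (8) says exactly that $V_0$ is the constant $\bar V_1$.

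*Step 2: One unknown function.* Choose disjoint, nondegenerate closed intervals $J_0,\dots,J_N\subset(0,1)$ with rational endpoints. Let $\iota_i$ be the increasing affine map with $\iota_i([0,1])=J_i$. For $v\in L^1(0,1)$, put $V_i=|J_i|\,v\circ\iota_i$. Call $v$ *admissible* if it vanishes almost everywhere outside these intervals and (7) and (8) hold.

The pointwise requirements for admissibility, including vanishing on each gap, form a finite list
$$(D_jv)(u):=\sum_k c_{jk}\,\varphi_{jk}'\,v(\varphi_{jk}(u))\le0\ \text{ a.e.},\qquad j=1,\dots,p. \tag{9}$$
Here the sums are finite, the $c_{jk}$ are rational, and the $\varphi_{jk}$ are increasing rational affine maps sending $[0,1]$ into itself. The remaining requirements form a finite list with rational coefficients,
$$\ell_j(v):=\sum_{i=0}^Ng_{ji}\bar V_i\le0,\qquad j=1,\dots,q. \tag{10}$$

For $a,b\in[0,1]$, define
$$\Lambda_{a,b}(u)=\max\{0,\min\{u-a,b-u\}\},\qquad h_j(a,b,t)=\sum_kc_{jk}\Lambda_{a,b}(\varphi_{jk}^{-1}(t)).$$
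The function $h_j$ vanishes if $a=1$ or $t\in\{0,1\}$. A change of variables gives
$$\int_0^1h_j(a,b,t)v(t)\,dt=\int_0^1\Lambda_{a,b}\,D_jv\,du.$$
By Lebesgue's differentiation theorem, the $j$th inequality in (9) holds if and only if this integral is nonpositive for all $a,b$.

*Step 3: The objective.* Choose rational piecewise linear functions $\chi_0,\dots,\chi_N,\chi_*\colon[0,1]\to[0,1]$ as follows. The function $\chi_i$ equals $1$ on $J_i$, and vanishes on the other intervals and at $0$ and $1$. The function $\chi_*$ vanishes at $0$ and on every $J_i$, and $\chi_*(1)=1$. Abbreviate $[a]_i=\min\{a,\chi_i(t)\}$. If $v$ vanishes outside the intervals and $a\in[0,1]$, then
$$\int_0^1[a]_i\,v\,dt=a\bar V_i,\qquad\int_0^1[a]_*\,v\,dt=0.$$

Write a decision as $x=(z,\theta,b)$. Choose rational tent functions $\sigma_1,\dots,\sigma_p,\tau_1,\dots,\tau_q,\eta,\xi$ of $\theta$, each of height one, with disjoint supports in $(0,1)$. For $t\in[0,1]$, set
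$$\begin{aligned}F(x,t)={}&2[z]_2-2\big[(z-\iota_0^{-1}(t))^+\big]_0+\sum_{j=1}^ph_j(1-\sigma_j,b,t)+\sum_{j=1}^q\sum_{i=0}^Ng_{ji}[\tau_j]_i\\&+[\eta]_3-2[\min\{\eta,z\}]_1-[\xi]_1+[\xi]_*.\end{aligned}$$
Then $F(x,0)=0$ and $F(x,1)=\xi$. With $t^\pm=\max\{\pm t,0\}$, define
$$f(x,t)=F(x,\min\{t^+,1\})-F(x,t^-),\qquad t\in[-1,2].$$
This function is rational piecewise linear. It is odd in $t$ on $[-1,1]$ and equals $\xi$ on $[1,2]$.

For a weight $w$, put $v(t)=w(t)-w(-t)$ on $(0,1)$ and $\omega=\int_1^2w$. The objective of $(\mathrm P_w)$ is
$$\Phi(x)=\int_0^1F(x,t)v(t)\,dt+\xi\omega.$$
For admissible $v$, the identity $\int_0^1(z-u)^+du=z^2/2$ gives
$$\begin{aligned}\Phi(x)={}&2z\bar V_2-z^2\bar V_1+\eta\bar V_3-2\min\{\eta,z\}\bar V_1+\xi(\omega-\bar V_1)\\&+\sum_j\int_0^1\Lambda_{1-\sigma_j,b}\,D_jv\,du+\sum_j\tau_j\,\ell_j(v).\end{aligned} \tag{11}$$

*Step 4: A supported decision yields a point of $A$.* Suppose that $(z,0,0)$ is optimal for $w>0$. Keep $z$ fixed and let $\theta$ range over the support of $\sigma_j$. Only the term $h_j$ of $F$ changes, and $(1-\sigma_j,b)$ ranges over $[0,1]^2$. Optimality therefore gives (9). In particular, $v$ vanishes outside the intervals $J_i$.

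Taking $\theta$ at the peak of $\tau_j$ now gives (10), so $v$ is admissible. The peak of $\xi$ gives $\bar V_1\ge\omega>0$. Rescale $w$ so that $\bar V_1=1$. By Step 1 and Proposition 1(ii), $\bar V_2=\mathbb E\zeta$ and $\bar V_3=\mathbb E\zeta^2$ for a random variable $\zeta$ with values in $A$.

Finally, compare with the decision $(0,\theta,0)$, where $\theta$ is the peak of $\eta$. By (11), its value is $\bar V_3$. Hence $2z\bar V_2-z^2\ge\bar V_3$, which says that $\mathbb E(\zeta-z)^2\le0$. Thus $z\in A$.

*Step 5: A point of $A$ yields a supported decision.* Let $z_0\in A$. Proposition 1(i) and Steps 1 and 2 give an admissible $v$ with $(\bar V_1,\bar V_2,\bar V_3)=(1,z_0,z_0^2)$. Set $w(\pm t)=1+v^\pm(t)$ for $t\in(0,1)$, and $w=1$ elsewhere. Then $\omega=1$ and $\Phi(z_0,0,0)=z_0^2$. For every decision, (11) gives
$$\Phi(z,\theta,b)\le2zz_0-z^2+\eta z_0^2-2\min\{\eta,z\}.$$
If $\eta\le z$, the right side is at most $2zz_0-z^2\le z_0^2$. If $\eta>z$, it is at most $2z(z_0-1)+\eta z_0^2\le z_0^2$. So $(z_0,0,0)$ is optimal. □

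The graph of $f$ is a finite union of rational polytopes. By [10], $f(x,t)$ is therefore the value of a mixed-binary linear program with $x$ and $t$ in the right-hand side. The problems in Theorem 2 are thus two-stage stochastic programs with mixed-integer recourse.

**Corollary 1.** *There is one rational piecewise linear $f$ on $[0,1]^3\times[-1,2]$ with the following properties.*

*(i) Its supported decisions do not form a Borel set, and deciding whether a rational decision is supported is $\Sigma^1_1$-complete.*

*(ii) Some rational decision is supported, but by no density that is computable as an element of $L^1$.*

*(iii) The closed convex hull $Y\subseteq\mathcal C(T)$ of its outcomes is compact. Every element of $Y$ satisfies (1) with $M=1$, but the supported elements of $Y$ do not form a Borel set.*

*Proof.* Apply Theorem 2 to the union of $\{2^{-j-2}:j\in Z\}$ and a non-Borel $\Sigma^1_1$ subset of $[1/2,1]$. This gives (i).

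If (ii) failed, the quantifier over densities could be replaced, for rational decisions, by a quantifier over algorithms that approximate them in $L^1$. Then $Z$ would be arithmetical, which it is not.

For (iii), $Y$ is compact by the Arzelà–Ascoli theorem. Every difference $h$ of two of its elements is odd on $[-1,1]$ and constant on $[1,2]$, so $\max h=\max(-h)$. Taking the closed convex hull does not change the optimal value of $(\mathrm P_w)$. Hence $A$ is the preimage of the supported subset of $Y$ under the continuous map $z\mapsto f((z,0,0),\cdot)$, and that subset cannot be Borel. □

In particular, no definition of proper efficiency built from requirements (2) as in Section 2 satisfies Geoffrion's theorem on this set $Y$.

## 5. Supported Solutions with Tradeoff Characterizations

A characterization can be recovered by restricting either the densities or the programs.

### 5.1. Characterization for Classes of Densities

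Let $E$ be a Banach space that is continuously embedded in $L^1(T)$ and contains the constants. Let $S_E(Y)$ be the set of outcomes that are optimal for some $w\in E$ bounded below by a positive constant. Put
$$B=\{b\in E:\ b\ge0,\ \|b\|_E\le1\}.$$
We identify densities with measures and write $\langle\mu,y\rangle=\int y\,d\mu$. The weak-star closure $\bar B$ of $B$ in $\mathcal C(T)^*$ is compact, convex and metrizable.

**Theorem 3.** *The following are equivalent.*

*(i) $\bar B\subseteq E$.*

*(ii) For every convex $Y\subseteq\mathcal C(T)$, an outcome $\bar y\in Y$ belongs to $S_E(Y)$ if and only if there is $M>0$ with*
$$\int_T(y-\bar y)\,dt\le M\sup_{b\in B}\int_Tb\,(\bar y-y)\,dt\quad\text{for all }y\in Y. \tag{12}$$

*(iii) The set $S_E(Y)$ is Borel for every compact convex $Y\subseteq\mathcal C(T)$.*

*Proof.* (i)⇒(ii). If $\bar y\in S_E(Y)$, scale its weight so that $w\ge1$. Then $w=1+Mb$ for some $M>0$ and $b\in B$, and optimality gives (12). Conversely, (12) says that
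$$\sup_{y\in Y}\min_{b\in\bar B}\langle1+Mb,y-\bar y\rangle\le0.$$
The minimax theorem [20] gives a single $b\in\bar B$ that works for all $y$. By (i), $1+Mb\in E$.

(ii)⇒(iii). For fixed $M$, (12) defines a closed set, and it suffices to consider integer $M$.

(iii)⇒(i). Suppose that $b_n\in B$ converge weak-star to $b_\infty\notin E$. The $b_n$ span an infinite-dimensional space, because finite-dimensional subspaces are closed. Choose $p_0,p_1,p_2$ among them so that $1,p_0,p_1,p_2$ are linearly independent, and put $p=1+p_0+p_1+p_2$. Choose $g_0,g_1,g_2\in\mathcal C(T)$ with $\langle p_j,g_i\rangle=\delta_{ij}$ and $\langle p,g_i\rangle=0$.

Let $\pi\colon\mathbb N^{\mathbb N}\to[0,1]$ be continuous with non-Borel image $A$ [13, Section 14]. Let $\Gamma$ be the closure of $\{(\pi(a),a):a\in\mathbb N^{\mathbb N}\}$ in the compact space $[0,1]\times(\mathbb N\cup\{\infty\})^{\mathbb N}$. If $(\zeta,a)\in\Gamma$ and all $a_k$ are finite, then $\zeta=\pi(a)$ by continuity. For $(\zeta,a)\in\Gamma$, define
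$$\nu_a=\sum_{k\ge1}2^{-k}b_{a_k},\qquad\mu_{\zeta,a}=cp+\nu_a+\sum_{i=0}^2\big(\zeta^i-\langle\nu_a,g_i\rangle\big)p_i,$$
where $c\ge1$ bounds the absolute values of all coefficients in the last sum. These measures depend weak-star continuously on $(\zeta,a)$. They dominate Lebesgue measure and satisfy $\langle\mu_{\zeta,a},g_i\rangle=\zeta^i$.

Let $K$ consist of the mixtures $\int\mu_{\zeta,a}\,d\rho$ over finite nonnegative measures $\rho$ on $\Gamma$. This convex cone is generated by a compact convex set not containing zero, so it is weak-star closed. By the bipolar theorem and separability, there are $h_0=0,h_1,h_2,\ldots\in\mathcal C(T)$ with
$$K=\{\mu:\langle\mu,h_j\rangle\le0\text{ for all }j\}.$$
After rescaling, $h_j\to0$. Put $y_z=2zg_1-z^2g_0-g_2$, so that $\langle\mu_{\zeta,a},y_z\rangle=-(z-\zeta)^2$. Let $Y$ be the closed convex hull of the compact set
$$\{0\}\cup\{y_z+h_j:z\in[0,1],\ j\ge0\}.$$
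Then $Y$ is compact. We claim that $y_z\in S_E(Y)$ exactly when $z\in A$, which contradicts (iii).

If $z=\pi(a)$, then $w=\mu_{z,a}$ belongs to $E$ by completeness. It is nonpositive on $Y$ and vanishes at $y_z$, so $y_z\in S_E(Y)$.

Conversely, let $y_z$ be optimal for a nonzero $w\in E$. Comparison with $y_z+h_j$ shows that $w=\int\mu_{\zeta,a}\,d\rho$ with $\rho\neq0$. Comparison with $0$ shows that $\rho$ is concentrated on $\{\zeta=z\}$. Collecting terms gives $w=w'+\lambda b_\infty$, where $w'\in E$ by completeness and
$$\lambda=\int\sum_{k:\,a_k=\infty}2^{-k}\,d\rho.$$
If $z\notin A$, every $(z,a)\in\Gamma$ has some $a_k=\infty$, so $\lambda>0$. This would put $b_\infty$ in $E$. Hence $z\in A$. □

**Example 2.** By standard compactness theorems, condition (i) holds for $L^r$ with $1<r\le\infty$, for Hölder and Lipschitz functions, and for functions of bounded variation. It fails for $L^1$, where $\bar B$ contains point masses. It also fails for each $\mathcal C^k$ with $0\le k<\infty$, as one sees by smoothing a positive function whose $k$th derivative has a jump. Thus Lipschitz densities admit a tradeoff characterization, while continuously differentiable densities admit no Borel characterization. ◇

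### 5.2. Characterization for Finitely Many Stages

Let $(T,\mathcal F,P)$ be a probability space with $\sigma$-fields $\mathcal F_1\subseteq\dots\subseteq\mathcal F_H\subseteq\mathcal F$. A policy is $x=(x_1,\dots,x_H)$, where $x_k$ is $\mathcal F_k$-measurable and takes values in a fixed compact convex set $X_k\subseteq\mathbb R^{n_k}$. Let $f\colon\mathbb R^{n_1+\dots+n_H}\times T\to\mathbb R$ be measurable in $t$, concave and uniformly Lipschitz in $x$, and such that $f(0,\cdot)$ is bounded. Let $Y$ be the set of outcomes $t\mapsto f(x(t),t)$. Inequalities are understood almost surely.

We use two known theorems; see also [3, Chapters 5–6].

- **Kreps–Yan [14, 22].** If a closed convex cone in $L^1(P)$ contains $-L^1_+$ and meets $L^1_+$ only in $0$, then some bounded $w>0$ satisfies $\mathbb E[wh]\le0$ for all $h$ in the cone.
- **Dalang–Morton–Willinger [2].** If a finite-dimensional process in finite discrete time is a martingale under a probability equivalent to $P$, then it is also a martingale under an equivalent probability with bounded density.

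**Theorem 4.** *For the outcome $\bar y$ of a policy $\bar x$, the following are equivalent.*

*(i) It maximizes $\mathbb E[wy]$ over $Y$ for some integrable $w>0$.*

*(ii) It does so for some bounded $w>0$.*

*(iii) For every $\epsilon>0$ there is $M>0$ such that*
$$P\big(y-\bar y>M\,\mathbb E(\bar y-y)^+\big)\le\epsilon\quad\text{for all }y\in Y.$$

*Proof.* (i)⇒(ii). Let $Q$ be the probability with density proportional to $w$. The measurable selections $g(t)$ of supergradients of $f(\cdot,t)$ at $\bar x(t)$ form a nonempty, convex, weakly compact subset of $L^2(Q)$.

For each policy $x$, some selection makes $g\cdot(x-\bar x)$ equal to the directional derivative in direction $x-\bar x$ [17, Chapter 14]. Its $Q$-expectation is nonpositive by optimality and dominated convergence. The minimax theorem gives one selection $g$ with $\mathbb E_Q[g\cdot(x-\bar x)]\le0$ for all policies. Changing only stage $k$, and only on an event of $\mathcal F_k$, yields
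$$\mathbb E_Q[g_k\mid\mathcal F_k]\cdot(x_k-\bar x_k)\le0.$$

The variables $\mathbb E_Q[g\mid\mathcal F_k]$, followed by $g$, form a bounded $Q$-martingale. They remain a martingale under some equivalent $Q'$ with bounded density. Thus $g$ has the same conditional expectations under $Q'$, and
$$\mathbb E_{Q'}[y-\bar y]\le\mathbb E_{Q'}[g\cdot(x-\bar x)]\le0.$$

(ii)⇒(iii). Assume $0<w\le1$ and put $h=y-\bar y$. Optimality gives $\mathbb E[wh^+]\le\mathbb Eh^-$. If $\mathbb Eh^-=0$, then $h=0$. Otherwise, Markov's inequality gives, for every $\delta>0$,
$$P(h>M\,\mathbb Eh^-)\le P(w<\delta)+\frac1{\delta M}.$$
Choose $\delta$ small and then $M$ large.

(iii)⇒(ii). Let $K$ consist of all $h\in L^1$ with $h\le\lambda(y-\bar y)$ for some $\lambda>0$ and $y\in Y$. By concavity, $K$ is a convex cone, and it contains $-L^1_+$. Every $h\in K$ inherits the bound $P(h>M\,\mathbb Eh^-)\le\epsilon$.

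Suppose that $h_j\in K$ converge in $L^1$ to $h\ge0$. Then $\mathbb Eh_j^-\to0$, so the bound gives $h_j^+\to0$ in probability. Hence $h=0$, and the Kreps–Yan theorem applies to the closure of $K$. □

In Example 1 with uniform $P$, the decision $x$ gains $x$ with probability $1-x$, while its expected loss is only $x^2/4$. Condition (iii) therefore rejects the decision $0$, which Definition 2 accepts.

## 6. Conclusion

The question behind this paper was whether tradeoffs can describe the solutions of expected-value optimization as they describe those of finite weighted sums. The answer has three parts.

1. For general positive densities, no Borel definition of proper efficiency can do so, even on compact convex sets. Rational piecewise linear programs with three decision variables already realize every effectively analytic subset of an interval.
2. For densities bounded away from zero in a Banach space containing the constants, the condition $\bar B\subseteq E$ decides between the explicit criterion (12) and the absence of any Borel criterion.
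3. For concave Lipschitz programs with stagewise constraints and a finite horizon, comparing gains with expected losses gives an exact criterion. With a random unbounded horizon, no arithmetical criterion exists even for stationary linear programs.

The negative results concern exact optimality and say nothing about the difficulty of approximation. We do not know whether three decision variables are needed in Theorem 2, or whether a real-analytic objective can have a non-Borel set of supported decisions.
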